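# On selection of non-stationary spatial linear models from a single realization

Claude

*Autonomous unpublished manuscript*

**Summary.** We study spatial linear models with Gaussian conditional auto-regressive errors in which every pair of neighbours has its own unknown coefficient and every site its own unknown variance. Neighbourhood sizes and variances are bounded, as is the error covariance in the directions of the covariates, but no smoothness is assumed. If the coefficients within each neighbourhood order share a sign, covariates and orders can be selected from one realization. On a grid of $n$ sites in two or more dimensions, with fixed numbers of covariates and orders, uniformly consistent selection of the orders is possible if and only if their average coefficients are of larger order than $n^{-1/2}(\log n)^{\kappa/4}$. Here $\kappa$ is the number of neighbours in the largest proper submodel of the full model, whose lags are assumed to generate the grid. The averages themselves cannot in general be estimated consistently. Without the sign condition, one realization does not suffice even for coefficients of constant size. Two realizations, or one with equal conditional variances, do suffice, and the threshold is then $n^{-1/4}$ up to logarithmic factors.

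*Keywords*: Conditional auto-regressive model; Incidental parameters; Minimax rate; Model selection; Non-stationarity

## 1. Introduction

Lattice data usually arrive as a single map, from which both the relevant covariates and the interacting sites must be inferred. Zhu *et al.* (2010) did this with an adaptive lasso, assuming that the spatial weights are known, that each neighbourhood order has one coefficient and that the variance parameter is constant. They closed by asking for general non-stationary models that can be handled without replication.

Other methods for a single realization also restrict the variation of the coefficients. The conditional distributions are translation invariant in Csiszár and Talata (2006), and the field is stationary in Verzelen (2010). For Ising models, the bounds of Dagan *et al.* (2021) are governed by the metric entropy of the set of interaction matrices. When parameters are allowed to vary, it is assumed that they vary smoothly (Zhou *et al.*, 2010) or that there are replicates (Zhu and Liu, 2009; Aquaro *et al.*, 2021). The closest result that we know is that of Tran *et al.* (2020). They recovered a common graph from independent Gaussian vectors with changing covariance, given blocks of identically distributed vectors whose length exceeds three times the maximum degree.

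We show that, for the purpose of selection, neither smoothness nor replication is needed. Every edge and every site may carry its own parameter, so there can be more parameters than observations. If variances and neighbourhood sizes are bounded and the coefficients of each order share a sign, the cost of this generality is only a power of $\log n$. For fixed sets of lags on a regular grid we determine that power, under the conditions of corollary 1. We also determine how many realizations are needed when the signs are free.

The problem is one of incidental parameters (Neyman and Scott, 1948), and several of our tools are borrowed. Kernel weighting near a set on which such parameters cancel appears in Honoré and Kyriazidou (2000). We use the Fourier integral kernel (Davis, 1975), the coding sets of Besag (1974) and a pairwise comparison of candidate neighbourhoods as in Misra *et al.* (2020). The lower bound uses moment matching (Lepski *et al.*, 1999) and Hermite polynomials, which Kim (2014) applied to normal mixtures. Its new ingredient is a way of imitating an absent edge by random coefficients along disjoint paths.

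Section 2 specifies the model and Section 3 the method. The theorems are stated in Section 4. Computation, examples and open questions follow in Sections 5–7, and proofs are in the appendices.

## 2. Spatial linear model

### 2.1. Model specification

On a set $D_n$ of $n$ sites, let

$$\mathbf y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma),\tag{1}$$

where $\mathbf X$ is a fixed $n\times p$ matrix of rank $p\ge0$. Let $\mathbf P$ be the orthogonal projection on its column space and let $\Omega=\Gamma^{-1}$. The errors have the conditional auto-regressive (CAR) form

$$\varepsilon_i\mid(\varepsilon_j:j\ne i)\sim N\Big(\sum_{j\ne i}c_{ij}\varepsilon_j,\ \sigma_i^2\Big),\qquad c_{ij}=-\Omega_{ij}/\Omega_{ii},\quad\sigma_i^2=1/\Omega_{ii}.\tag{2}$$

All the $c_{ij}$ and $\sigma_i^2$ are unknown.

### 2.2. Neighbourhood structure

Site $i$ has known disjoint neighbourhoods $N_1(i),\dots,N_q(i)\subseteq D_n\setminus\{i\}$, with $j\in N_k(i)$ if and only if $i\in N_k(j)$. Write $N_S(i)=\bigcup_{k\in S}N_k(i)$.

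The candidates form a family $\mathcal S$ of at least two sets of orders. Each $S\in\mathcal S$ satisfies $|S|\le\Delta$ and $|N_S(i)|\le\Delta$ for all $i$. We assume that $c_{ij}=0$ for $j\notin N_{S^0}(i)$, where $S^0\in\mathcal S$ is the set of orders that have a non-zero coefficient. The strength of order $k$ is measured by

$$\bar\theta_k=\frac1n\sum_i\sum_{j\in N_k(i)}c_{ij}\qquad\text{or}\qquad\tau_k^2=\frac1n\sum_i\sum_{j\in N_k(i)}c_{ij}^2 .$$

An order is *coherent* if its coefficients are all non-negative or all non-positive. The specification $c_{ij}=\theta_kw^k_{ij}$ of Zhu *et al.* (2010) is coherent whenever the weights are non-negative. Here the weights need not be known.

For constants $\gamma\ge M>1$ we assume the following conditions.

- (A.1) $\sigma_i^2\ge1/M$ and $\Gamma_{ii}\le M$ for all $i$.
- (A.2) $\|\mathbf P\Gamma\mathbf P\|\le\gamma$.
- (A.3) Either $q\le\Delta$ or $\|\Gamma\|\le M$.

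All three hold if the eigenvalues of $\Gamma$ lie in $[1/M,M]$. Condition (A.3) is automatic when the full model $\{1,\dots,q\}$ is a candidate.

## 3. Model selection

### 3.1. Statistics

The regression (2) has no intercept. Wherever the errors on $N_T(i)$ happen to be zero, the coefficients of the orders in $T$ therefore drop out, whatever their values. We look for remaining dependence near such configurations.

For tuning constants $a,L\ge1$, let

$$K(x)=\frac{\sin(Lx)}{\pi x},\qquad\phi_a(x)=a\,\phi(ax),$$

where $\phi$ is the standard normal density. Given $T,S\in\mathcal S$ with $S\not\subseteq T$, put $A_i=N_T(i)$ and $B_i=N_{S\setminus T}(i)$. For $e\in\mathbb R^n$ and $j\in B_i$, define

$$w_i^a(e)=\prod_{l\in A_i}K(e_l)\prod_{l\in B_i}\phi_a(e_l),\qquad g_{ij}(e)=a^2\sin(e_i)\,e_j\,w_i^a(e).$$

For $k\in S\setminus T$, let

$$Z_k(e;T,S)=\frac1n\sum_i\sum_{j\in N_k(i)}g_{ij}(e).\tag{3}$$

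### 3.2. Selection rule

We evaluate statistic (3) at the residuals

$$\tilde\varepsilon=(\mathbf I-\mathbf P)\mathbf y+\mathbf P\zeta,$$

where $\zeta\sim N(0,\mathbf I)$ is drawn independently of the data. The added term restores the $p$ dimensions that least squares removes.

Given a signal level $b$ and a constant $\eta$, call $T$ *adequate* if $|Z_k(\tilde\varepsilon;T,S)|\le\eta b$ for all admissible $S$ and $k$. Let $\hat S$ be an adequate set with the fewest elements, or any candidate if none is adequate.

For an error level $\delta$, covariate $j$ is selected if its least squares estimate satisfies

$$|\hat\beta_j|>\lambda_j=\big[2\gamma\{(\mathbf X'\mathbf X)^{-1}\}_{jj}\log(2p/\delta)\big]^{1/2}.$$

For incoherent orders we use two variants. Each replaces statistics (3) by a single statistic for each pair $(T,S)$, and the threshold by $\eta b^2$. With residuals $e$ and $e^*$ from two independent realizations, the statistic is

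$$\frac1n\sum_i\sum_{j\in B_i}g_{ij}(e)\,g_{ij}(e^*).\tag{4}$$

With one realization and equal conditional variances, it is

$$F_aG_1-F_1G_a,\qquad F_s=\frac1n\sum_i\cos(e_i)\,w_i^s(e),\quad G_s=\frac1n\sum_iw_i^s(e).\tag{5}$$

## 4. Theoretical properties

### 4.1. Notation

Among the models of Section 2 that satisfy conditions (A.1)–(A.3), we define three classes.

- $\mathcal F_+(b)$: every $k\in S^0$ is coherent and has $|\bar\theta_k|\ge b$.
- $\mathcal F(b)$: every $k\in S^0$ has $\tau_k\ge b$.
- $\mathcal F_=(b)$: the models in $\mathcal F(b)$ whose $\sigma_i^2$ have a common unknown value.

Let $\ell=\log|\mathcal S|+p\gamma$ and

$$\kappa=\max\Big\{|N_T(i)|:\ i\in D_n,\ T\in\mathcal S,\ T\ne\bigcup_{S\in\mathcal S}S\Big\}.$$

A *regular grid* means $D_n=\{1,\dots,m\}^d$ with $d\ge2$ and $N_k(i)=(i+H_k)\cap D_n$. The sets of lags $H_1,\dots,H_q\subset\mathbb Z^d\setminus\{0\}$ are fixed, finite, non-empty, disjoint and symmetric. Write $H_T=\bigcup_{k\in T}H_k$.

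All lower bounds below allow randomized procedures. They use only models with $\beta=0$ and with the eigenvalues of $\Gamma$ in $[1/M,M]$.

### 4.2. Coherent orders

**Theorem 1.** Let $0<\delta<1$. There are constants $a,\eta,C_0,C_1$, depending only on $M$, $\Delta$ and $\delta$, with the following property. Suppose that $0<b\le\frac12$, $L=C_0\log^{1/2}(1/b)$ and

$$n\ge C_1\,\ell\,b^{-2}\log^{\kappa/2}(1/b).\tag{6}$$

Then, for every model in $\mathcal F_+(b)$ and from one realization,

(a) $\hat S=S^0$ with probability at least $1-\delta$, and

(b) if every non-zero $\beta_j$ satisfies $|\beta_j|>2\lambda_j$, the covariates and the orders are both selected exactly with probability at least $1-2\delta$.

Theorem 1 holds on any lattice or network satisfying the conditions of Section 2, and both $p$ and $q$ may grow with $n$. When $q\le\Delta$, it requires no decay of correlations beyond condition (A.2). The logarithmic factor in expression (6) is intrinsic to the problem.

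**Theorem 2.** On a regular grid, let $T\subsetneq S$ be candidates such that $H_T$ generates $\mathbb Z^d$. There are positive constants $b_0,n_0,C$ such that, for $b\le b_0$ and $n\ge n_0$, every procedure based on one realization satisfies

$$\sup_{\mathcal F_+(b)}\Pr(\hat S\ne S^0)\ge\frac18\exp\Big\{-\frac{Cnb^2}{\log^{|H_T|/2}(1/b)}\Big\}.$$

**Corollary 1.** On a regular grid, fix $\mathcal S,p,M$ and $\gamma$. Suppose that the union of the candidates is a candidate, and that $\kappa=|H_T|$ for a proper candidate subset $T$ of this union such that $H_T$ generates $\mathbb Z^d$. For $0<b_n\le\frac12$, the orders can be selected from one realization, consistently and uniformly over $\mathcal F_+(b_n)$, if and only if

$$\frac{n^{1/2}b_n}{(\log n)^{\kappa/4}}\to\infty .$$

In the homogeneous model of Zhu *et al.* (2010), coefficients are estimated at rate $n^{-1/2}$. Relative to that rate, arbitrary non-stationarity costs a factor $(\log n)^{1/4}$ for each neighbour in the competing submodel.

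### 4.3. Arbitrary signs

**Theorem 3.** In parts (a) and (d), take a regular grid with two candidates $T\subsetneq S$. In parts (b) and (c), take the general setting of theorem 1, with $0<b\le\frac12$ and suitable constants depending only on $M$, $\Delta$ and $\delta$.

(a) There is a $b_0>0$ such that every procedure based on one realization has $\liminf_n\sup_{\mathcal F(b_0)}\Pr(\hat S\ne S^0)\ge\frac12$.

(b) With two independent realizations, rule (4) finds $S^0$ with probability at least $1-\delta$ throughout $\mathcal F(b)$, provided that $n\ge C_1\ell\,b^{-4}\log^{\kappa}(1/b)$.

(c) With one realization, rule (5) does the same throughout $\mathcal F_=(b)$, provided that $n\ge C_1\ell\,b^{-4}\log^{\kappa/2}(1/b)$.

(d) With any fixed number of realizations, every procedure has $\sup_{\mathcal F_=(b)}\Pr(\hat S\ne S^0)\ge\frac14\exp(-Cnb^4)$ for all small $b$ and large $n$.

Thus exactly two realizations are needed in general. Either coherence or equality of the conditional variances reduces the number to one.

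### 4.4. Selection without estimation

**Theorem 4.** On the planar grid, let order 1 consist of the four nearest neighbours and order 2 of the four diagonal neighbours, and let $\{1,2\}\in\mathcal S$. There are $b_0,\epsilon_0>0$ such that every estimator $\hat\theta$ based on one realization satisfies

$$\liminf_n\ \sup_{\mathcal F_+(b_0)}\Pr(|\hat\theta-\bar\theta_1|>\epsilon_0)\ge\tfrac12 .$$

Penalized methods usually obtain selection from consistent estimation. That route is closed here: we can decide whether $\bar\theta_1$ is zero at nearly the parametric rate, although we cannot estimate it.

## 5. Further computational aspects

After one least squares fit, the rule takes $O(n|\mathcal S|^2)$ operations for fixed $\Delta$. No determinant or numerical optimization is involved. The true signal level need not be known: the classes $\mathcal F_+(b)$ increase as $b$ decreases, so we may use the smallest $b$ that satisfies expression (6). The tuning does require the bounds $M$, $\Delta$ and $\gamma$. Our constants are not optimized and deteriorate quickly with $\Delta$, and we make no claim about performance on small grids.

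## 6. Examples

*Averaged covariances.* Partition the planar grid into independent dominoes, each with the same positive correlation. The field is of first order, and its spatially averaged covariance vanishes at the diagonal lags. In a homogeneous first-order CAR model, $\Gamma=\sigma^2\sum_l\theta^lW^l$ with $W$ the adjacency matrix, and this is positive at the diagonal lags unless $\theta=0$. Averaged covariances can therefore point to orders that are absent.

*Distance classes.* For selection among the first two orders on the planar grid, $\kappa=4$ and the threshold in corollary 1 is $n^{-1/2}\log n$. The five orders used by Zhu *et al.* (2010) contain 4, 4, 4, 8 and 4 sites. For selection among all their subsets, $\kappa=20$ and the threshold is $n^{-1/2}\log^5n$.

*Unknown range.* Let each order be a pair of opposite lags of any length, with at most $t$ orders active. If $t$, $p$, $\gamma$ and $\|\Gamma\|$ are bounded, theorem 1 applies once $b$ exceeds a constant multiple of $n^{-1/2}(\log n)^{(t+1)/2}$.

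## 7. Discussion

Our results concern the conditional neighbourhood. For simultaneous auto-regressions with unknown asymmetric weights, the orders are not identified even by $\Gamma$; see Ver Hoef *et al.* (2018) on the non-uniqueness of such representations. For example, place three successive values of a first-order auto-regression with positive correlation on an L-shaped triple of sites. Regressing each on its predecessors along the L uses only order 1. Taking the two ends first and the corner last gives the same distribution with a positive coefficient of order 2.

We have not treated simultaneous models with unknown symmetric weights. The exact logarithmic factors in theorem 3 and the optimal dependence on $\ell$ also remain open.

## Appendix A: Upper bounds

In this appendix $C$ and the constants in $O(\cdot)$ depend only on $M$, $\Delta$ and $\delta$, whereas $C_a$ may also depend on $a$. Their values may change from line to line.

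### A.1. Local conditional distributions

By condition (A.1), $|\Omega_{ij}|\le M$, $\sigma_i^2\le M$ and $|c_{ij}|\le M^2$. Each row of $\Omega$ has at most $\Delta+1$ non-zero entries, so $\|\Omega\|\le C$.

Fix $T$ and $S$, and let $U_i=\{i\}\cup A_i\cup B_i$. Since $\Omega_{U_iU_i}^{-1}\preceq\Gamma_{U_iU_i}\preceq C\mathbf I$, the eigenvalues of $\Omega_{U_iU_i}$ lie in $[1/C,C]$. Let $\partial U_i$ consist of the sites outside $U_i$ that have an $S^0$-neighbour in $U_i$, and put

$$m_i(e)=\sum_{l\in\partial U_i}e_l^2 .$$

Write $E_i^e$ for expectation given that $\varepsilon_l=e_l$ for all $l\notin U_i$. Under this law, $\varepsilon_{U_i}$ is normal with precision $\Omega_{U_iU_i}$, and its mean has squared norm at most $Cm_i(e)$. The conditional density $f_i$ of $(\varepsilon_{A_i},\varepsilon_{B_i})$ therefore satisfies, for every $e$,

$$f_i\le C,\qquad|\nabla f_i|\le C,\qquad f_i(0,v)\ge C^{-1}\exp\{-Cm_i(e)\}\quad(|v|\le1).\tag{7}$$

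Let $\mathbf c_i=(c_{ij}:j\in B_i)$ and $\omega_i(e)=\exp(-\sigma_i^2/2)f_i(0,0)$. Let $z$ be standard normal in $\mathbb R^{B_i}$.

**Lemma 1.** Suppose that $S^0\subseteq T\cup S$, and let $s\in\{1,a\}$. For every $e$, up to additive errors of at most $C_a\exp(-L^2/C)$,

$$E_i^eg_{ij}=\omega_i(e)\,c_{ij}+O(|\mathbf c_i|/a),\tag{8}$$

$$E_i^ew_i^s=Ef_i(0,z/s),\qquad E_i^e\{\cos(\varepsilon_i)w_i^s\}=\exp(-\sigma_i^2/2)\,E\{\cos(\mathbf c_i'z/s)f_i(0,z/s)\}.\tag{9}$$

*Proof.* Given all other errors, $\varepsilon_{A_i}$ is normal with covariance at least $\mathbf I/C$. Its characteristic function thus has modulus at most $\exp(-|t|^2/C)$. The conditional expectation of $\prod_{l\in A_i}K(\varepsilon_l)$ is the Fourier inversion integral for its density at 0, truncated to $[-L,L]^{A_i}$. It differs from that density by at most $C\exp(-L^2/C)$. Hence, for any bounded function $\psi$ of $(\varepsilon_i,\varepsilon_{B_i})$,

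$$E_i^e\Big\{\psi\prod_{l\in A_i}K(\varepsilon_l)\Big\}=\int E_i^e(\psi\mid\varepsilon_{A_i}=0,\varepsilon_{B_i}=v)\,f_i(0,v)\,dv+O\{\|\psi\|_\infty\exp(-L^2/C)\}.$$

Under the conditioning in the integral, $\varepsilon_i\sim N(\mathbf c_i'v,\sigma_i^2)$, because $S^0\subseteq T\cup S$. So $\sin\varepsilon_i$ and $\cos\varepsilon_i$ have means $\exp(-\sigma_i^2/2)$ times $\sin(\mathbf c_i'v)$ and $\cos(\mathbf c_i'v)$ respectively. Substituting $v=z/s$ gives expression (9).

For $g_{ij}$, the integral equals

$$\exp(-\sigma_i^2/2)\,E\{a\sin(\mathbf c_i'z/a)\,z_j\,f_i(0,z/a)\}.$$

Now $|a\sin(\mathbf c_i'z/a)-\mathbf c_i'z|\le C|\mathbf c_i||z|^2/a$ and $|f_i(0,z/a)-f_i(0,0)|\le C|z|/a$. Since $E(z_j\mathbf c_i'z)=c_{ij}$, expression (8) follows. ∎

### A.2. Concentration

**Lemma 2.** Consider at most $C|\mathcal S|^2$ arrays $(\psi_i)$, each attached to a pair $(T,S)$. Suppose that $\psi_i$ depends only on $e_{U_i}$, and that $|\psi_i|\le v$ and $E_i^e\psi_i^2\le v$ for all $e$. Let $0<x\le1$, and suppose that $nx^2/(v\ell)$ exceeds a sufficiently large constant. With probability at least $1-\delta/2$, every array satisfies

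$$\Big|\frac1n\sum_i\{\psi_i(e)-E_i^e\psi_i\}\Big|\le x\qquad\text{at }e=\tilde\varepsilon .$$

*Proof.* For a given array, join $i$ and $i'$ if $U_{i'}$ meets $U_i\cup\partial U_i$. This graph has degree at most $C$, so it has a proper colouring with at most $C$ colours. Condition on the errors outside the union of the blocks $U_i$ of one colour. Those blocks are then independent, and $\psi_i(\varepsilon)$ has conditional mean $E_i^\varepsilon\psi_i$.

Let $\mathcal B$ be the set of $e$ at which the displayed inequality fails for some array. Bernstein's inequality for each colour and a union bound give

$$\Pr(\varepsilon\in\mathcal B)\le C|\mathcal S|^2\exp\{-nx^2/(Cv)\}.\tag{10}$$

We transfer this bound to $\tilde\varepsilon$. Let the columns of $Q$ be an orthonormal basis for the range of $\mathbf P$. The vectors $\varepsilon$ and $\tilde\varepsilon$ share the component $(\mathbf I-\mathbf P)\varepsilon$. Given that component, $Q'\tilde\varepsilon\sim N(0,\mathbf I_p)$ and $Q'\varepsilon\sim N(\mu,J^{-1})$, where $J=Q'\Omega Q\preceq C\mathbf I_p$. The Kullback–Leibler divergence of the law of $\tilde\varepsilon$ from that of $\varepsilon$ is therefore

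$$\mathrm{KL}=\tfrac12E(\operatorname{tr}J+\mu'J\mu-p-\log\det J)\le C(p+E|\mu|^2+\operatorname{tr}J^{-1})=C(p+E|Q'\varepsilon|^2)\le Cp\gamma .$$

By data processing,

$$\Pr(\tilde\varepsilon\in\mathcal B)\le\frac{\mathrm{KL}+\log2}{\log\{1/\Pr(\varepsilon\in\mathcal B)\}} .$$

By inequality (10) and the assumption on $n$, this is at most $\delta/2$. ∎

Since $|K|\le L/\pi$, $\int K^2=L/\pi$ and $f_i\le C$, the summands of statistic (3), of $F_s$ and of $G_s$ satisfy lemma 2 with $v=C_aL^\kappa$.

**Lemma 3.** Take $S=S^0$. For each candidate $T\not\supseteq S^0$, let $(\pi_i)$ be a non-random probability vector with $\max_i\pi_i\le C/(nb^2)$. If $nb^2\ge\ell$ then, with probability at least $1-\delta/4$, $\sum_i\pi_im_i(\tilde\varepsilon)\le C$ for all these $T$.

*Proof.* The sum equals $\tilde\varepsilon'D\tilde\varepsilon$ for a non-negative diagonal matrix $D$ with $\operatorname{tr}D\le C$ and $\|D\|\le C/(nb^2)$. Thus it is at most

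$$2\varepsilon'D\varepsilon+2\|D\|\,|\mathbf P(\zeta-\varepsilon)|^2 .$$

We have $E|\mathbf P(\zeta-\varepsilon)|^2\le2p\gamma$. By Markov's inequality, the second term is at most $C$ for all $T$ with probability at least $1-\delta/8$.

Lemma 1 of Laurent and Massart (2000) implies that

$$\Pr\{\varepsilon'D\varepsilon>2\operatorname{tr}(D\Gamma)+3x\|D^{1/2}\Gamma D^{1/2}\|\}\le e^{-x}.$$

Take $x=\log(8|\mathcal S|/\delta)$, and note that $\operatorname{tr}(D\Gamma)\le C$. If $q\le\Delta$, then $x\le C$ and the norm is at most the trace. Otherwise $\|\Gamma\|\le M$, and $x$ times the norm is at most $C\ell/(nb^2)\le C$. A union bound over $T$ completes the proof. ∎

### A.3. Proof of theorem 1

For each $T\not\supseteq S^0$, choose $k\in S^0\setminus T$ to maximize $|\bar\theta_k|$, and take $S=S^0$. Coherence gives $n^{-1}\sum_i|\mathbf c_i|\le\Delta|\bar\theta_k|$. It also shows that

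$$\pi_i=\frac1{n|\bar\theta_k|}\sum_{j\in N_k(i)}|c_{ij}|$$

is a probability vector, with $\pi_i\le C/(nb)$.

On the event of lemma 3, expression (7) and Jensen's inequality give $\sum_i\pi_i\omega_i(\tilde\varepsilon)\ge8\eta$, for a constant $\eta\in(0,1)$ that does not depend on $a$ or $L$. Let $\bar Z_k$ be statistic (3) with each $g_{ij}$ replaced by $E_i^eg_{ij}$, evaluated at $e=\tilde\varepsilon$. By expression (8),

$$|\bar Z_k|\ge|\bar\theta_k|(8\eta-C/a)-C_a\exp(-L^2/C).$$

Choose $a$ so that $C/a\le4\eta$. Then choose $C_0$ so that $L\ge1$ and the error terms arising from lemma 1 are at most $\eta b/2$; this is possible because $b\le\frac12$. Finally, choose $C_1$ so that lemma 3 applies and lemma 2 applies with $x=\eta b/2$.

With probability at least $1-\delta$, we then have $|Z_k|\ge3\eta b$, so no $T\not\supseteq S^0$ is adequate. For $T=S^0$ and any $S$, every $\mathbf c_i$ is zero. On the same event, expression (8) and lemma 2 give $|Z_k|\le\eta b$, so $S^0$ is adequate. It is therefore the unique smallest adequate set, which proves part (a).

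By condition (A.2), $\operatorname{var}(\hat\beta)\preceq\gamma(\mathbf X'\mathbf X)^{-1}$. Hence $|\hat\beta_j-\beta_j|\le\lambda_j$ for all $j$ with probability at least $1-\delta$, which proves part (b). ∎

### A.4. Proof of theorem 3, parts (b) and (c)

For $T\not\supseteq S^0$ and $S=S^0$, let $\tau^2=n^{-1}\sum_i|\mathbf c_i|^2\ge b^2$. The weights $\pi_i=|\mathbf c_i|^2/(n\tau^2)$ satisfy the condition of lemma 3. In both parts the constants are chosen in the same order as in Appendix A.3.

For part (b), regard the two realizations as one field on two disconnected copies of $D_n$, and let block $i$ consist of both copies of $U_i$. The proof of lemma 2 applies unchanged to statistic (4), with $v=C_aL^{2\kappa}$. By expression (8) and independence, the $i$th summand has conditional mean

$$\omega_i(e)\,\omega_i(e^*)\,|\mathbf c_i|^2+O(|\mathbf c_i|^2/a),$$

up to an error of at most $C_a\exp(-L^2/C)$. The displayed expression vanishes if $T=S^0$. If $T\not\supseteq S^0$ and $S=S^0$, apply lemma 3 to each realization and then Jensen's inequality. The average of the expression over $i$ is at least $\tau^2(8\eta-C/a)$ for a suitable $\eta$. Taking $x=\eta b^2/2$ in lemma 2, and $C_0$ so that the errors are at most $\eta b^2/2$, we conclude as before.

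For part (c), let $\sigma^2$ be the common conditional variance and put

$$\bar G_s=\frac1n\sum_iEf_i(0,z/s),\qquad d_s=\frac1n\sum_iE\big[\{1-\cos(\mathbf c_i'z/s)\}f_i(0,z/s)\big].$$

Both are at most $C$. Suppose that $S^0\subseteq T\cup S$ and $C_a\exp(-L^2/C)\le x$. On the event of lemma 2, expression (9) gives

$$F_aG_1-F_1G_a=\exp(-\sigma^2/2)\,(d_1\bar G_a-d_a\bar G_1)+O(x).$$

If $T=S^0$, then $d_1=d_a=0$.

If $T\not\supseteq S^0$ and $S=S^0$, then $d_a\le C\tau^2/a^2$. Restricting $z$ to a small fixed ball and using expression (7), we obtain

$$d_1\ge C^{-1}\tau^2\sum_i\pi_i\exp(-Cm_i),\qquad\bar G_a\ge(Cn)^{-1}\sum_i\exp(-Cm_i).$$

Lemma 3, applied to $(\pi_i)$ and to uniform weights, and Jensen's inequality give $d_1\bar G_a\ge\tau^2/C$. The main term is thus at least $\tau^2(8\eta-C/a^2)$ for a suitable $\eta$. Take $a$ large and $x$ a sufficiently small multiple of $b^2$, and conclude as before. ∎

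## Appendix B: Proof of theorem 2 and corollary 1

Constants now depend only on the lags and on $M$. Within Appendices B.1–B.3 write $\kappa=|H_T|$. Fix $k\in S\setminus T$ and $h\in H_k$.

### B.1. Disjoint paths

**Lemma 4.** There are $\kappa$ paths from $0$ to $h$ in $\mathbb Z^d$, with steps in $H_T$, whose interiors are non-empty and pairwise disjoint.

*Proof.* The points $0$ and $h$ are not adjacent in the graph with steps in $H_T$. By Menger's theorem, which holds for a finite number of paths in an infinite graph (Diestel, 2017), it suffices to show that any finite set $W$ separating them has $|W|\ge\kappa$.

Every unit step is a sum of boundedly many elements of $H_T$, and $d\ge2$. So all points outside a large box lie in one component of the graph with $W$ removed. Hence the component $A$ of either $0$ or $h$ is finite. With $B=H_T\cup\{0\}$, we have $A+B\subseteq A\cup W$. Ordering $\mathbb Z^d$ lexicographically shows that $|A+B|\ge|A|+|B|-1=|A|+\kappa$. ∎

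Let $V$ be the set of vertices of these paths, $\mathcal E$ their set of edges and $\Lambda_1,\dots,\Lambda_\kappa$ their interiors.

### B.2. Imitating an edge

Let $\Omega_s$ be the identity matrix on $V$, modified to have entry $-s$ at $(0,h)$ and $(h,0)$.

**Lemma 5.** For all small $s>0$, there are distributions $\Pi_0$ and $\Pi_1$ on precision matrices on $V$, with eigenvalues in $[1/M,M]$ and non-positive off-diagonal entries, that have the following properties.

(a) The non-zero off-diagonal entries lie in $\mathcal E$ under $\Pi_0$, and in $\mathcal E\cup\{\{0,h\}\}$ under $\Pi_1$.

(b) $\Pi_1(\{\Omega_s\})\ge\frac12$.

(c) The corresponding mixtures $p_0$ and $p_1$ of centred normal densities satisfy
$$\int(p_1-p_0)^2/p_0\le Cs^2\log^{-\kappa/2}(1/s).$$

*Proof.* Expectations and norms refer to the standard normal density $\phi_V$ on $\mathbb R^V$. Let $t(x)\in\mathbb R^r$ list the squares $x_v^2$, $v\in V$, and the products $x_ux_v$, $\{u,v\}\in\mathcal E$. Fix an integer $N\ge1$.

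*Step 1: a polynomial in $t$ close to $x_0x_h$.* With $\mathrm{He}_j$ the monic Hermite polynomials, let

$$R(u)=\lambda\sum_{j=0}^N\frac{\mathrm{He}_{2j}(0)\,\mathrm{He}_{2j}(u)}{(2j)!},\qquad\lambda^{-1}=\sum_{j=0}^N\binom{2j}j4^{-j}\ge\frac{N^{1/2}}2 .$$

Then $R(0)=1$ and, by orthogonality, $ER=ER^2=\lambda$. Put

$$Q_l=1-\prod_{v\in\Lambda_l}\{1-R(x_v)\},\qquad F=x_0x_h\Big(1-\prod_{l=1}^\kappa Q_l\Big).$$

Since $E(1-R)=E(1-R)^2=1-\lambda$, we have $EQ_l^2=1-(1-\lambda)^{|\Lambda_l|}\le|V|\lambda$. The interiors are disjoint and contain neither $0$ nor $h$, so

$$\|F-x_0x_h\|^2=\prod_lEQ_l^2\le CN^{-\kappa/2}.\tag{11}$$

Next we bound the coefficients of $F$. Write $R(u)=\sum_ir_iu^{2i}/i!$. By the explicit formula for $\mathrm{He}_{2j}$, the $j$th term contributes to $r_i$ an amount of modulus

$$\lambda\binom{2j}j4^{-j}\binom ji\,2^i\Big/\binom{2i}i\le\binom ji .$$

Hence $\sum_i|r_i|\le2^{N+1}$. In multi-index notation, it follows that

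$$1-\prod_lQ_l=\sum_\iota u_\iota\,x^{2\iota}/\iota!,\qquad\sum_\iota|u_\iota|\le C^N,\qquad|\iota|\le(|V|-2)N .$$

Because $1-R(u)$ is divisible by $u^2$, each monomial here is divisible by $\prod_{v\in\Lambda_l}x_v^2$ for some $l$. Moreover $x_0x_h\prod_{v\in\Lambda_l}x_v^2$ is the product of $x_ux_v$ over the edges of path $l$. Therefore $x_0x_hx^{2\iota}=t^\alpha$ for some $\alpha$ with $|\alpha|=|\iota|+1$. Since $\alpha!\le(|\iota|+1)|V|^{|\iota|}\iota!$, we obtain

$$F=\sum_{|\alpha|\le|V|N}u'_\alpha\,t^\alpha/\alpha!,\qquad\sum_\alpha|u'_\alpha|\le C^N.\tag{12}$$

*Step 2: from polynomials to exponentials.* Let $J\ge|V|N$ be an integer and $0<\rho\le1/(8r)$. The Lagrange basis polynomials for the nodes $0,1/J,\dots,1$ are

$$\mathcal L_j(u)=\prod_{i\ne j}\frac{Ju-i}{j-i}.$$

The moduli of all their coefficients sum to at most $\sum_j(2J)^J/\{j!(J-j)!\}\le(4e)^J$.

For $0\le i\le J$, place at each point $\rho j/J$ a mass equal to $\rho^{-i}$ times the coefficient of $u^i$ in $\mathcal L_j$. Among the moments of order at most $J$ of this signed measure, the $i$th equals 1 and the others vanish. Taking products gives, for each $\alpha$ in expression (12), a signed measure $\nu_\alpha$ on $[0,\rho]^r$ such that

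$$\|\nu_\alpha\|_{\rm TV}\le\rho^{-|\alpha|}(4e)^{rJ},\qquad\int\sum_{j\le J}\frac{(\vartheta't)^j}{j!}\,\nu_\alpha(d\vartheta)=\frac{t^\alpha}{\alpha!}.$$

For $\vartheta\in[0,\rho]^r$ we have $|\vartheta't|\le r\rho|x|^2$. The remainder of the exponential series is thus at most $(8r\rho)^J\exp(|x|^2/8)$, and $\exp(|x|^2/8)$ has finite norm.

Fix $\rho$ so small that $8r\rho(4e)^r\le1/e$. Decrease it if necessary, so that each $\exp(\vartheta't)\phi_V$ is a bounded multiple of a normal density $\phi_\vartheta$ whose precision has eigenvalues in $[1/M,M]$. The off-diagonal entries of this precision are non-positive and are supported on $\mathcal E$.

Let $\nu=\sum_\alpha u'_\alpha\nu_\alpha$ and $G=\int\exp(\vartheta't)\,\nu(d\vartheta)$. If $J$ is a sufficiently large constant multiple of $N$, then

$$\|G-F\|\le C^N\rho^{-|V|N}e^{-J}\le e^{-N},\qquad\|\nu\|_{\rm TV}\le e^{CN}.$$

Replace $G$ by $G-EG$. This changes $\nu$ by a bounded mass at $\vartheta=0$ and does not increase $\|G-x_0x_h\|$. With inequality (11), we obtain

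$$\|G-x_0x_h\|^2\le CN^{-\kappa/2},\qquad G\phi_V=\int\phi_\vartheta\,d\nu_+-\int\phi_\vartheta\,d\nu_- .$$

Here $\nu_+$ and $\nu_-$ are positive measures. Because $EG=0$, they have a common mass $w\le e^{C_2N}$.

*Step 3: the two distributions.* Take $N=\lfloor\log(1/s)/C_2\rfloor$, so that $sw\le1$. Identifying $\vartheta$ with its precision matrix, let

$$\Pi_0=\frac{\delta_{\mathbf I}+s\nu_+}{1+sw},\qquad\Pi_1=\frac{\delta_{\Omega_s}+s\nu_-}{1+sw}.$$

Properties (a) and (b) are immediate. Also $p_0\ge\phi_V/2$ and

$$(1+sw)(p_1-p_0)/\phi_V=(1-s^2)^{1/2}\exp(sx_0x_h)-1-sG .$$

The right-hand side equals $s(x_0x_h-G)$ plus a term of norm $O(s^2)$. This proves property (c). ∎

### B.3. Proof of theorem 2

For large $n$, the grid contains at least $n/C_3$ disjoint boxes of any fixed size. Choose the size so that each box holds disjoint copies of

- the set $V$ of lemma 4, for each $k\in S\setminus T$, and
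- a pair of sites of order $l$, for each $l\in T$.

Give each pair unit conditional variances and a fixed small positive coefficient. Let the remaining sites be standard normal, and make all these pieces independent. Put $s=2C_3b$. Draw the precisions on the copies of $V$ independently, all from $\Pi_0$ or all from $\Pi_1$.

Let $b$ be small. The first prior is supported on models in $\mathcal F_+(b)$ with $S^0=T$. Under the second, Hoeffding's inequality shows that, with probability at least $1-\exp(-n/C)$, a quarter or more of the copies for each $k$ have precision $\Omega_s$. In that case $\bar\theta_k\ge2s/(4C_3)=b$, and the model lies in $\mathcal F_+(b)$ with $S^0=S$.

By lemma 5 and independence, the divergence between the two mixtures satisfies

$$\mathrm{KL}\le Cnb^2\log^{-\kappa/2}(1/b).$$

The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, chapter 2). The worst error probability is therefore at least $\frac14\exp(-\mathrm{KL})-\exp(-n/C)$. For small $b$ and large $n$, the second term is at most half of the first. ∎

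### B.4. Proof of corollary 1

Let $\Psi(b)=b^2\log^{-\kappa/2}(1/b)$. If $n\Psi(b_n)\to\infty$, theorem 1 applies eventually for every $\delta$, so the minimax error probability tends to 0. If $n\Psi(b_n)$ is bounded along a subsequence, theorem 2 keeps this probability away from 0 along it.

The function $\Psi$ is increasing, and $n\Psi\{un^{-1/2}(\log n)^{\kappa/4}\}\to2^{\kappa/2}u^2$ for each fixed $u>0$. So $n\Psi(b_n)\to\infty$ is equivalent to the condition stated. ∎

## Appendix C: Remaining lower bounds

Let $\varphi$ be uniform on $[0,2\pi]$ and let $\rho>0$ be small. Define

$$\Sigma_1=\rho\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},\qquad\Sigma_0=\rho\cos(\varphi)\,\mathbf I_2 .$$

For $t=|t|(\cos\alpha,\sin\alpha)'$, we have $t'\Sigma_1t=\rho|t|^2\cos(\varphi-2\alpha)$, which has the same distribution as $t'\Sigma_0t$. Comparing characteristic functions yields the following fact, a form of the mean value theorem of Ásgeirsson (1937).

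> (∗) Adding $\Sigma_1$ or $\Sigma_0$ to a $2\times2$ principal block of a fixed positive definite covariance matrix gives the same normal mixture.

### C.1. Proof of theorem 3, parts (a) and (d)

Use the construction of Appendix B.3, replacing each copy of $V$ by a pair of sites of order $k$.

For part (a), give these pairs covariance $\mathbf I+\Sigma_0$ under the first prior and $\mathbf I+\Sigma_1$ under the second, with independent angles. By (∗), the data have the same distribution under both priors. The first has $S^0=T$. Under the second, each pair has coefficients of modulus at least $\rho|\sin\varphi|/2$. By the law of large numbers, the model then lies in $\mathcal F(b_0)$ with $S^0=S$, with probability tending to 1, for a small fixed $b_0$. This proves part (a).

For part (d), let the pairs be standard normal under the first prior. Under the second, give each pair unit conditional variances and coefficient $\pm s$, with independent fair signs. If $s$ is a suitable constant multiple of $b$, all these models lie in $\mathcal F_=(b)$. With $r$ realizations, the likelihood ratio for one pair is

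$$(1-s^2)^{r/2}\cosh\Big(s\sum_{j=1}^rx_{1j}x_{2j}\Big).$$

This differs from 1 by $O(s^2)$ in $L^2$. Hence $\mathrm{KL}\le Cnb^4$, and the testing inequality of Appendix B.3 applies. ∎

### C.2. Proof of theorem 4

In each $2\times2$ tile take an L-shaped triple, with corner $0$ and ends $1$ and $2$. Let all other sites be standard normal, and make the pieces independent. Start from unit variances and a small common correlation $u>0$ within each triple. Add $\Sigma_1$ or $\Sigma_0$ to the block for sites 1 and 2, with independent angles, and call the resulting block $\Sigma$.

At $\rho=0$, all coefficients within a triple equal $u/(1+u)$. For small $\rho$, both priors are thus supported on $\mathcal F_+(b_0)$ for some $b_0>0$. By (∗), they give the same distribution of the data.

A triple contributes $c_{10}+c_{20}+c_{01}+c_{02}$ to $n\bar\theta_1$. The normal equations give

$$c_{10}=u(1-c_{12}),\qquad c_{12}=\frac{\Sigma_{12}-u^2}{\Sigma_{22}-u^2}.$$

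Under either prior, $Ec_{12}=(u-u^2)\,E(1-u^2+\rho\cos\varphi)^{-1}$. So $c_{10}$ has the same mean under both, and likewise $c_{20}$.

Finally, $c_{01}+c_{02}=u\,\mathbf 1'\Sigma^{-1}\mathbf 1$. In the basis $(1,\pm1)'/\sqrt2$, this is seen to equal

$$\frac{2u}{1+u+\rho\sin\varphi-\rho^2\cos^2\varphi/(1-u-\rho\sin\varphi)}\qquad\text{or}\qquad\frac{2u}{1+u+\rho\cos\varphi}$$

for $\Sigma_1$ and $\Sigma_0$ respectively. Since $\sin\varphi$ and $\cos\varphi$ have the same distribution, the first has strictly larger mean. By the law of large numbers, $\bar\theta_1$ converges in probability to different limits under the two priors. Taking $\epsilon_0$ to be a third of the gap completes the proof. ∎
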